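# Notes on fake records: protecting all neighbors at once is nearly pure privacy

Claude

*Autonomous unpublished manuscript*

## 1 Clear reports, all neighbors at once

Each of $n$ users holds a value in $[d]$. We identify a dataset with its histogram $x\in\mathbb N^d$. Its neighbors are the datasets $x'=x-e_i+e_j$, obtained by replacing one record. An anonymizer mixes the real reports with fake ones, so the server learns

$$M(x)=x+Z, \tag{1.1}$$

where $Z\in\mathbb N^d$ is the histogram of the fake reports. We call (1.1) a *fake-record scheme*. The law $f$ of $Z$ may be arbitrary, provided that it does not depend on the data.

For any mechanism, write $P_x$ for the probability mass function (or density) of its outcome. The privacy loss is

$$L_{x,x'}(h)=\log\frac{P_x(h)}{P_{x'}(h)}.$$

A mechanism is *pure $\epsilon$-DP* if the loss never exceeds $\epsilon$. There are two ways to permit a failure probability $\delta$:

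$$\text{pairwise:}\qquad \max_{x'}\ \Pr_{h\sim P_x}\big[\,|L_{x,x'}(h)|>\epsilon\,\big]\le\delta\quad\text{for all }x, \tag{1.2}$$

$$\text{simultaneous:}\qquad \Pr_{h\sim P_x}\big[\,\max_{x'}|L_{x,x'}(h)|>\epsilon\,\big]\le\delta\quad\text{for all }x. \tag{1.3}$$

In both lines $x'$ ranges over the neighbors of $x$.

Zhilyaev (2020), "Notes", obtains (1.2) from $O(d\log(1/\delta)/\epsilon^2)$ uniform fake reports. He emphasizes that a fixed neighbor involves only two bins, so that imbalances in the other bins can be ignored. However, an observer may choose the neighbor after seeing the outcome, and a single bin without fake reports can then make the loss infinite. We ask **what the allowance $\delta$ still buys when one bad event must serve all neighbors.**

For fake records it buys almost nothing beyond pure privacy, and the amount can be determined exactly.

**Theorem 1.1.** *Let $\epsilon\ge0$, $\gamma>0$, $0\le\delta<1$ and $n\ge d$. If a fake-record scheme $x+Z$ is simultaneously $(\epsilon,\delta)$-private, then there is a $\mathbb Z^d$-valued noise $Z'$ such that $x\mapsto x+Z'$ is pure $(\epsilon+\gamma)$-DP and*

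$$\mathrm{TV}(Z,Z')\le\min\Big\{1,\ \frac{\delta}{1-e^{-\gamma}}\Big\}. \tag{1.4}$$

*For every $\epsilon,\gamma,\delta$, the right side is the smallest number that works for all $d$.*

The bound does not involve $d$. The noise $Z'$ may have negative entries, and we do not claim that it can be computed efficiently.

The proof uses the following notions. Let $K$ be a finite subset of a countable abelian group. A law $g$ on the group is *$\epsilon$-pure for $K$* if $g(z+\kappa)\ge e^{-\epsilon}g(z)$ for all $z$ and all $\kappa\in K$. A law $f$ has an *$(\epsilon,\delta)$-core for $K$* if some function $0\le f_0\le f$ satisfies

$$\sum_z f_0(z)\ge1-\delta,\qquad f(z+\kappa)\ge e^{-\epsilon}f_0(z)\quad\text{for all }z\text{ and all }\kappa\in K. \tag{1.5}$$

*Proof of Theorem 1.1.* Since $n\ge d$, some dataset $x$ occupies every bin. For $x'=x-e_i+e_j$ we have $P_{x'}(x+z)=f(z+e_i-e_j)$. Restricting $f$ to the good event of (1.3) therefore gives an $(\epsilon,\delta)$-core for
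$$K_d=\{e_i-e_j:i\ne j\}.$$
If $\delta<1-e^{-\gamma}$, Theorem 4.1 gives an $(\epsilon+\gamma)$-pure law for $K_d$ that satisfies (1.4). Otherwise (1.4) is trivial. Optimality is Lemma 5.1. □

The difficulty is that (1.3) controls one step only. A neighbor of a good outcome need not be good, so the inequalities cannot be chained. Section 4 overcomes this with an argument from additive combinatorics.

Definition (1.3) is the probabilistic privacy of Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber (2008), "Privacy: theory meets practice on the map". Götz, Machanavajjhala, Wang, Xiao and Gehrke (2012), "Publishing search logs", arXiv:0904.0682, show that it is strictly stronger than approximate DP. They also show that on very large domains it permits more accuracy than pure DP. Much later work uses the same name for (1.2).

The closest conversion to pure privacy that we know is by Lin, Wang, Ma and Wang (2025), "Purifying approximate differential privacy with randomized post-processing", arXiv:2503.21071. It applies to general approximate-DP mechanisms, but it needs $\log(1/\delta)$ to be of the order of the dimension. Theorem 1.1 assumes more about the mechanism and allows constant $\delta$ in every dimension.

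Section 2 uses the method to find the asymptotically optimal number of fake reports. Section 3 extends it to arbitrary mechanisms for linear queries when $n$ is large compared with $d\log d$, and derives lower bounds for histograms and column sums.

## 2 Counting the fake records

Let $K'=\{e_d-e_i:i<d\}$, and let $N_t(z)$ be the number of indices $i<d$ with $z_i<t$.

**Lemma 2.1.** *If $g$ is $\epsilon'$-pure for $K'$ and $t\ge1$ is an integer, then*

$$\sum_{z\in\mathbb N^d}g(z)N_t(z)\le e^{\epsilon't}\,g(\mathbb Z^d\setminus\mathbb N^d).$$

*Proof.* Shift the set $\{z\in\mathbb N^d:z_i<t\}$ by $t(e_d-e_i)$. This retains at least an $e^{-\epsilon't}$ fraction of its mass. In the shifted set, coordinate $i$ is the only negative one. The shifted sets are therefore disjoint and lie outside $\mathbb N^d$. Sum over $i<d$. □

This shows that Theorem 1.1 fails completely under (1.2). Suppose a scheme uses at most $cd$ fake reports, and put $t=\lceil4c\rceil$. For $d\ge4$, we have $N_t\ge d/2$ on the whole support of $f$. Every $\epsilon'$-pure law then gives that support mass at most $2e^{\epsilon't}/d$. So for fixed $\epsilon,\delta,\epsilon'$, the pairwise private scheme with uniform fake reports is at distance $1-O(1/d)$ from every $\epsilon'$-pure noise.

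**Theorem 2.2.** *Fix $\epsilon>0$, and let $d\to\infty$ and $\delta\to0$, with any $n\ge1$. Among all simultaneously $(\epsilon,\delta)$-private fake-record schemes, the least expected number of fake reports is*

$$(1+o(1))\,\frac{d\log(d/\delta)}{\epsilon}.$$

*Proof.* Fix $0<\theta<\min(1,\epsilon)$.

For the lower bound, apply (1.3) to $x=ne_d$. This gives $f$ an $(\epsilon,\delta)$-core for $K'$. By Theorem 4.1, $f$ is within $\eta=\delta/(1-e^{-\theta})$ of an $(\epsilon+\theta)$-pure law $g$. In particular $g(\mathbb Z^d\setminus\mathbb N^d)\le\eta$. Take
$$t=\Big\lfloor\frac{(1-\theta)\log(d/\delta)}{\epsilon+\theta}\Big\rfloor.$$
Lemma 2.1 and Markov's inequality give

$$\Pr[N_t(Z)\ge\theta d]\le\eta+\frac{\eta\,e^{(\epsilon+\theta)t}}{\theta d}\le\eta+\frac{(\delta/d)^\theta}{\theta(1-e^{-\theta})}\longrightarrow0.$$

Hence, with probability $1-o(1)$, there are at least $t(d-1-\theta d)$ fake reports.

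For the upper bound we use asymmetric geometric counts. Such counts also appear in Murakami, Sei and Eriguchi (2025), arXiv:2504.07362. Let $R=\lceil\log(d/\delta)/(\epsilon-\theta)\rceil$. Draw the $Z_i$ independently from the law $q$ on $\mathbb N$ with

$$\log\frac{q(s+1)}{q(s)}=\begin{cases}\epsilon-\theta,&s<R,\\-\theta,&s\ge R.\end{cases}$$

If every $Z_i\ge1$, each privacy loss is a difference of two such numbers, so it lies in $[-\epsilon,\epsilon]$. The opposite event has probability at most $dq(0)\le de^{-(\epsilon-\theta)R}\le\delta$. Finally, $\mathbb EZ_i\le R+1/\theta$.

Let $\theta\to0$ in both bounds. □

## 3 Bit flipping and other mechanisms

Bit flipping produces noise that depends on the data, so Theorem 1.1 does not cover it. We remove the dependence by averaging over datasets. Averaging reductions of this kind are standard for linear queries; see Bhaskara, Dadush, Krishnaswamy and Talwar (2012), "Unconditional differentially private mechanisms for linear queries". What we need is that cores survive the averaging.

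Let $\hat y\in\mathbb Z^k$ be any estimate computed from the outcome of a simultaneously $(\epsilon,\delta)$-private mechanism. Let $Q_x$ be its law, and let $Q_x^\circ(y)$ be the probability that $\hat y=y$ and the good event of (1.3) occurs. Then

$$Q_x^\circ\le Q_x,\qquad\sum_yQ_x^\circ(y)\ge1-\delta,\qquad Q_{x'}\ge e^{-\epsilon}Q_x^\circ\quad\text{for all neighbors }x'. \tag{3.1}$$

**Lemma 3.1.** *Let $K=-K$ be a finite subset of $\mathbb Z^D$, and let $A:\mathbb Z^D\to\mathbb Z^k$ be linear. Let $\pi$ be a law on $\mathbb Z^D$ with a $(\gamma,\tau)$-core $\pi_0$ for $K$. Suppose laws $Q_s$ on $\mathbb Z^k$ are given for $s$ in the support of $\pi$. Suppose also that each $s$ in the support of $\pi_0$ has a $Q_s^\circ$ satisfying (3.1), with the points $s+\kappa$, $\kappa\in K$, as neighbors.*

*Then, for $s\sim\pi$ and $\hat y\sim Q_s$, the law $f$ of $\hat y-As$ has an $(\epsilon+\gamma,\delta+\tau)$-core for $AK$.*

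*Proof.* Put $f_0(z)=\sum_s\pi_0(s)Q_s^\circ(As+z)$. Then $f_0\le f$, and its mass is at least $1-\delta-\tau$. For $\kappa\in K$,

$$f(z-A\kappa)=\sum_s\pi(s+\kappa)\,Q_{s+\kappa}(As+z)\ge e^{-\gamma-\epsilon}f_0(z).\qquad□$$

**Theorem 3.2.** *Let $\gamma>0$, $0<\tau<1$ and $n\ge2d\lceil(2/\gamma)\log(2d/\tau)\rceil$. Let $A\in\mathbb Z^{k\times d}$ and $B\subseteq\mathbb Z^k$. Suppose a simultaneously $(\epsilon,\delta)$-private mechanism admits an estimate $\hat y\in\mathbb Z^k$ with $\Pr[\hat y-Ax\in B]\ge1-\beta$ for every $x$. Then there is a noise $Z'$ such that $x\mapsto Ax+Z'$ is pure $(\epsilon+2\gamma)$-DP and*

$$\Pr[Z'\in B]\ge1-\beta-\frac{\delta+\tau}{1-e^{-\gamma}}.$$

*Proof.* We may assume that the last fraction is less than one. Put $R=\lceil(2/\gamma)\log(2d/\tau)\rceil$. Draw $x_1,\dots,x_{d-1}$ independently from $\{0,\dots,2R\}$, giving $s$ a weight proportional to $e^{-\gamma|s-R|/2}$. Set $x_d=n-\sum_{i<d}x_i$, which is at least $2R$. Call this law $\pi$.

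Let $\pi_0$ be the restriction of $\pi$ to the event that none of the first $d-1$ counts equals $0$ or $2R$. The discarded mass is at most $2de^{-\gamma R/2}\le\tau$. On this event, every $x+\kappa$ with $\kappa\in K_d$ is a neighbor of $x$, and $\pi(x+\kappa)\ge e^{-\gamma}\pi(x)$.

By Lemma 3.1, the averaged error law has an $(\epsilon+\gamma,\delta+\tau)$-core for $AK_d$. It gives $B$ mass at least $1-\beta$. Apply Theorem 4.1. □

Some condition relating $n$ to $d$ is necessary, because of the large-domain separation of Götz et al. For a large domain, we instead apply the theorem to a subset of the values.

For the rest of this section assume
$$0<\epsilon\le1,\qquad\delta\le\epsilon/40.$$
We say that a mechanism *has error $\alpha$* if, on every dataset, its estimate is within $\alpha$ of the truth with probability at least $2/3$. The true answers are integers, so rounding an estimate at most doubles its error. We may therefore consider integer estimates only.

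Take $\gamma=\epsilon/2$, $\tau=\epsilon/40$ and $\beta=1/3$. Since $1-e^{-\gamma}\ge3\epsilon/8$, the fraction in Theorem 3.2 is at most $2/15$. When $n$ exceeds an absolute constant, the theorem applies to any set of at most $\epsilon n^{3/4}$ values. For any ball $B$ that contains the error with probability at least $2/3$, it gives a $2\epsilon$-pure law $g$ with

$$g(B)>1/2. \tag{3.2}$$

We combine this with the packing argument of Hardt and Talwar (2010), "On the geometry of differential privacy". Suppose $g$ is $2\epsilon$-pure for $K$, each of $v_1,\dots,v_J$ is a sum of at most $t$ elements of $K$, and the sets $B+v_i$ are disjoint. Each of these sets has mass at least $e^{-2\epsilon t}g(B)$, so

$$g(B)\le e^{2\epsilon t}/J. \tag{3.3}$$

### 3.1 Histograms

**Theorem 3.3.** *Suppose $\epsilon\le1$, $1/n\le\delta\le\epsilon/40$ and $n\ge\epsilon^{-2}$, and that $\min(d,n)$ exceeds an absolute constant. The optimal $\ell_\infty$ error of a simultaneously $(\epsilon,\delta)$-private histogram mechanism is*

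$$\Theta\Big(\frac{\log\min(d,n)}{\epsilon}\Big).$$

*Proof.* Restrict the data to $N=\min(d,\lfloor n^{1/4}\rfloor)\le\epsilon n^{3/4}$ values. Let $t=\lfloor\log N/(4\epsilon)\rfloor\ge1$ and $B=\{z:\|z\|_\infty<t/2\}$. The $N$ shifts $t(e_i-e_1)$ give disjoint translates of $B$. By (3.3), $g(B)\le N^{-1/2}<1/2$. In view of (3.2), the error is $\Omega(t)$.

The upper bounds are known. Laplace noise gives error $O(\log d/\epsilon)$ with pure privacy.

The ZEALOUS algorithm adds Laplace noise of scale $2/\epsilon$ to the nonzero counts and suppresses the results below a threshold. By Theorem 3 of Götz et al., it satisfies (1.3) when the threshold is

$$1+\frac2\epsilon\max\Big\{\log\frac1{2-2e^{-\epsilon/2}},\ \log\frac n{2\delta}\Big\}.$$

Under our assumptions this threshold is $O(\log n/\epsilon)$. With probability at least $2/3$, so is the largest of the at most $n$ noise terms. □

Under approximate DP, the thresholding method of Korolova, Kenthapadi, Mishra and Ntoulas (2009), "Releasing search queries and clicks privately", needs a threshold of only $O(\log(1/\delta)/\epsilon)$. Theorem 3.3 shows that the $\log n$ term in ZEALOUS cannot be removed by any mechanism.

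### 3.2 Column sums of $k$-bit records

Now let the records lie in $\{0,1\}^k$. The task is to estimate the $k$ column sums, with error measured in the norm $\|\cdot\|_2/\sqrt k$. Under (1.2), Gaussian noise has error $O(\sqrt{k\log(1/\delta)}/\epsilon)$ for every $n$. Steinke and Ullman (2016), "Between pure and approximate differential privacy", give matching lower bounds for approximate DP when $\delta$ is polynomially small.

Call a mechanism *sum-based* if the law of its outcome depends on the data only through the column sums. Adding fake records, flipping all bits independently and releasing the column totals is an example.

**Theorem 3.4.** *Suppose $\epsilon\le1$ and $\delta\le\epsilon/40$, and that $k$ exceeds an absolute constant. Let $M$ be simultaneously $(\epsilon,\delta)$-private.*

1. *If $M$ is sum-based and $n\ge80k/\epsilon$, its error is $\Omega(k/\epsilon)$.*
2. *If $M$ is arbitrary and $n\ge(k/\epsilon)^2$, its error is $\Omega\big(\sqrt{k\min(k,\log n)}/\epsilon\big)$.*

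*Proof.* By the Gilbert–Varshamov bound, for every $l$ there are at least $e^{l/8}$ binary words of length $l$ at pairwise Hamming distance at least $l/4$.

(1) Let $K=\{0,1\}^k\cup\{0,-1\}^k$, and let $\pi$ be uniform on $\{0,\dots,n\}^k$. Its restriction to $\{1,\dots,n-1\}^k$ is a $(0,\epsilon/40)$-core for $K$.

Each $s$ in the smaller box is the vector of column sums of a dataset containing both an all-zero record and an all-one record. Replacing one of these two records reaches every $s+\kappa$ with $\kappa\in K$. Since $M$ is sum-based, (3.1) holds with datasets replaced by their sums. Lemma 3.1, with $A$ the identity, and Theorem 4.1, with $\gamma=\epsilon/2$, now give (3.2) for $K$.

Let $t=\lfloor k/(32\epsilon)\rfloor$. Use the shifts $tc$, where $c$ ranges over a code in $\{0,1\}^k$ as above. They are at Euclidean distance at least $t\sqrt k/2$ from each other. For the open ball $B$ of radius $t\sqrt k/4$, (3.3) gives
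$$g(B)\le e^{2\epsilon t-k/8}\le e^{-k/16}<1/2.$$
So the error is $\Omega(t)$.

(2) Let $b=\min(k,\lfloor\frac14\log_2n\rfloor)$. Let $r$ be the largest power of two not exceeding $k/b$, and put $l=rb>k/2$. Let $H_1,\dots,H_r$ be the columns of a Hadamard matrix of order $r$. Restrict the data to the records

$$\tfrac12(\mathbf 1+H_j\otimes s),\qquad j\in[r],\quad s\in\{\pm1\}^b,$$

padded with zeros to length $k$. There are $r2^b\le kn^{1/4}\le\epsilon n^{3/4}$ of them, so (3.2) applies.

Each $H_j\otimes s$ is a difference of two of these records. Put $t=\lfloor b/(32\epsilon)\rfloor\ge1$. For a sign matrix $S\in\{\pm1\}^{r\times b}$ with rows $S_j$, the vector
$$v_S=t\sum_{j=1}^rH_j\otimes S_j$$
is a sum of $tr$ such differences. Let $S$ range over a code of length $l$ as above. For distinct codewords, orthogonality of the $H_j$ gives

$$\|v_S-v_{S'}\|_2^2=t^2r\,\|S-S'\|_F^2\ge t^2rl.$$

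For the open ball $B$ of radius $t\sqrt{rl}/2$, (3.3) gives
$$g(B)\le e^{2\epsilon tr-l/8}\le e^{-l/16}<1/2.$$
So the error is $\Omega(t\sqrt{rl/k})=\Omega(\sqrt{kb}/\epsilon)$. □

Laplace noise attains error $O(k/\epsilon)$ with pure privacy. Thus part 1 is tight, and part 2 is tight when $\log n=\Omega(k)$. For smaller $n$, we claim only the lower bound. Part 1 exceeds the Gaussian rate whenever $\log(1/\delta)=o(k)$. Part 2 does so whenever $\log(1/\delta)=o(\min(k,\log n))$.

## 4 Appendix: From cores to pure noise

**Theorem 4.1.** *Let $K$ be a finite subset of a countable abelian group, and let the law $f$ have an $(\epsilon,\delta)$-core for $K$. Let $\gamma>0$, and suppose $\eta=\delta/(1-e^{-\gamma})<1$. Then some law $g$ that is $(\epsilon+\gamma)$-pure for $K$ satisfies $\mathrm{TV}(f,g)\le\eta$.*

For a nonnegative function $u$, write $|u|=\sum_zu(z)$. Let $\vee$ and $\wedge$ denote pointwise maximum and minimum. Define

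$$(S_\kappa u)(z)=e^{-\epsilon}u(z-\kappa),\qquad Tu=u\vee\bigvee_{\kappa\in K}S_\kappa u.$$

The core $f_0$ in (1.5) satisfies $Tf_0\le f$ and $|f_0|\ge1-\delta$. Thus one application of $T$ adds little mass to $f_0$. We need to control repeated applications.

For sets, this is the role of Plünnecke's inequality. The next lemma adapts the minimizing argument of Petridis (2012), "New proofs of Plünnecke-type estimates for product sets in groups". We use a penalized version that controls both the discarded mass and the successive increments. The operator $T$ is a max-convolution, as in Matolcsi, Ruzsa, Shakan and Zhelezov (2020), "An analytic approach to cardinalities of sumsets".

**Lemma 4.2.** *For every $\lambda>1$ there is a function $0\le u\le f_0$ whose increments $\Delta_t=|T^tu|-|T^{t-1}u|$ satisfy*

$$\Delta_1+(\lambda-1)(1-|u|)\le\lambda\delta,\qquad\Delta_t\le\lambda^{t-1}\Delta_1\quad(t\ge1). \tag{4.1}$$

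*Proof.* For summable $v\ge0$, put $\Phi(v)=|Tv|-\lambda|v|$. The set $\{0\le v\le f_0\}$ is compact under pointwise convergence. On this set $Tv\le f$, so $\Phi$ is continuous by dominated convergence. Let $u$ be a minimizer. Then

$$\Delta_1-(\lambda-1)|u|=\Phi(u)\le\Phi(f_0)\le1-\lambda(1-\delta),$$

which is the first inequality.

Call a summable $v\ge0$ *minimal* if $\Phi(v)\le\Phi(v')$ for all $0\le v'\le v$. The function $u$ is minimal. Since the group is abelian, $T$ commutes with each $S_\kappa$, and so $\Phi(S_\kappa v)=e^{-\epsilon}\Phi(v)$. Also, $S_\kappa$ maps the functions below $v$ onto the functions below $S_\kappa v$. Hence every $S_{\kappa_1}\cdots S_{\kappa_t}u$ is minimal.

For summable $a,v\ge0$ we have

$$T(a\vee v)=Ta\vee Tv,\qquad T(a\wedge v)\le Ta\wedge Tv,\qquad|a\vee v|+|a\wedge v|=|a|+|v|.$$

Applying the last identity also to $Ta$ and $Tv$ gives

$$\Phi(a\vee v)+\Phi(a\wedge v)\le\Phi(a)+\Phi(v).$$

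If $v$ is minimal, then $\Phi(a\wedge v)\ge\Phi(v)$, and therefore

$$\Phi(a\vee v)\le\Phi(a). \tag{4.2}$$

Now $T^tu$ is the maximum of $T^{t-1}u$ and the finitely many minimal functions $S_{\kappa_1}\cdots S_{\kappa_t}u$. Adjoining them one at a time and using (4.2) gives $\Phi(T^tu)\le\Phi(T^{t-1}u)$. This says exactly that $\Delta_{t+1}\le\lambda\Delta_t$. □

*Proof of Theorem 4.1.* For $0\le u\le f_0$, define the envelope

$$Gu=\sup_{t\ge0}e^{-\gamma t}T^tu.$$

Then $Gu\ge u$. Since $T^{t+1}u(z+\kappa)\ge e^{-\epsilon}T^tu(z)$, we also have

$$Gu(z+\kappa)\ge e^{-\epsilon-\gamma}\,Gu(z)\qquad(\kappa\in K). \tag{4.3}$$

Let $D(u)=1-|u|$ be the discarded mass, and let $E(u)=|Gu|-|u|$ be the added mass. We look for a $u$ that makes both at most $\eta$.

Fix $0<\theta<1$, put $\lambda=1+\theta(e^\gamma-1)$, and take $u$ from Lemma 4.2. The functions $T^tu$ increase with $t$, so

$$Gu\le u+\sum_{t\ge1}e^{-\gamma t}(T^tu-T^{t-1}u).$$

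It follows that

$$E(u)\le\sum_{t\ge1}e^{-\gamma t}\lambda^{t-1}\Delta_1=\frac{\Delta_1}{e^\gamma-\lambda}.$$

Substitute this into the first inequality of (4.1) and divide by $e^\gamma-1$:

$$\theta D(u)+(1-\theta)E(u)\le\frac{\lambda\delta}{e^\gamma-1}\le\eta. \tag{4.4}$$

Next consider the nonempty set

$$C=\{(p,q)\in\mathbb R^2:\ p\ge D(u)\text{ and }q\ge E(u)\text{ for some }0\le u\le f_0\}.$$

Each value $Gu(z)$ is a supremum of continuous linear functionals of $u$. Thus $E$ is convex, and it is lower semicontinuous by Fatou's lemma. The function $D$ is affine and continuous. By compactness of $\{0\le u\le f_0\}$, the set $C$ is closed and convex. It lies in the nonnegative quadrant and is closed under increasing either coordinate.

If $(\eta,\eta)\notin C$, strict separation gives $\theta\in[0,1]$ with
$$\inf_{(p,q)\in C}\big[\theta p+(1-\theta)q\big]>\eta.$$
Since $p,q\ge0$ on $C$, this remains true when $\theta$ is moved slightly towards $1/2$. That contradicts (4.4). Hence some $u$ has $D(u)\le\eta$ and $E(u)\le\eta$.

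For this $u$ we have $0<|Gu|<\infty$. The law $g=Gu/|Gu|$ is $(\epsilon+\gamma)$-pure by (4.3). Both $f$ and $g$ dominate $u/\max(1,|Gu|)$, so

$$\mathrm{TV}(f,g)\le1-\frac{|u|}{\max(1,|Gu|)}\le\max\{D(u),E(u)\}\le\eta.\qquad□$$

## 5 Appendix: Fake records that attain the bound

**Lemma 5.1.** *Fix $\epsilon\ge0$, $\gamma>0$ and $0<w<1$. As $d\to\infty$, there are fake-record schemes that are simultaneously $\big(\epsilon,\ w(1-e^{-\gamma})+o(1)\big)$-private for every $n$, and whose noise is at distance at least $w-o(1)$ from every law that is $(\epsilon+\gamma)$-pure for $K_d$.*

*Proof.* The construction is controlled by the parities of the fake counts. Put
$$\Lambda=e^{\epsilon+\gamma},\qquad R=\Big\lfloor\frac{d}{2(1+\sqrt\Lambda)}\Big\rfloor.$$
Let $V_\ell\subset\{0,1\}^d$ be the set of vectors of weight $2\ell$. The ratios

$$r_\ell=\frac{|V_{\ell+1}|}{|V_\ell|}=\frac{(d-2\ell)(d-2\ell-1)}{(2\ell+1)(2\ell+2)}$$

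decrease in $\ell$, and $r_{R+j}\to\Lambda$ for every fixed integer $j$.

Let $\mu$ be the law on $V_0\cup\dots\cup V_R$ that gives each point of $V_\ell$ a weight proportional to $e^{-\epsilon\ell}$. Then

$$\frac{\mu(V_{R-j})}{\mu(V_R)}=\prod_{i=1}^j\frac{e^\epsilon}{r_{R-i}}\longrightarrow e^{-\gamma j}.$$

These products are at most $(e^\epsilon/r_{R-1})^j$, and $e^\epsilon/r_{R-1}\to e^{-\gamma}<1$. By dominated convergence,

$$\mu(V_{R-j})\longrightarrow(1-e^{-\gamma})e^{-\gamma j}. \tag{5.1}$$

With probability $w$, draw $Y$ from $\mu$. Otherwise draw $Y$ uniformly from the binary vectors of odd weight. Independently, draw $U$ uniformly from $\{0,\dots,d^2-1\}^d$, and set $Z=Y+2U$.

A step in $K_d$ flips two parities. It therefore preserves odd weight, and at even weight it changes $\ell$ by at most one. So all privacy losses lie in $[-\epsilon,\epsilon]$ unless $Y\in V_R$ or some $Z_i\in\{0,2d^2-1\}$. These exceptions have total probability at most

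$$w\mu(V_R)+1/d=w(1-e^{-\gamma})+o(1).$$

Now let $g$ be $(\epsilon+\gamma)$-pure for $K_d$, and let $\bar g$ be its reduction modulo 2. Then $\bar g(y')\ge\bar g(y)/\Lambda$ whenever $y$ and $y'$ differ in exactly two places. The graph joining such pairs between $V_\ell$ and $V_{\ell+1}$ is biregular. Averaging over its edges gives

$$\bar g(V_{\ell+1})\ge\frac{r_\ell}{\Lambda}\,\bar g(V_\ell).$$

For fixed $j$ and $J$, it follows that

$$1\ge\sum_{i=0}^{J-1}\bar g(V_{R-j+i})\ge(1-o(1))\,J\,\bar g(V_{R-j}).$$

Since $J$ is arbitrary, $\bar g(V_{R-j})\to0$, uniformly in $g$.

Consider the event that the parity vector lies in $V_{R-J}\cup\dots\cup V_R$. It has probability $o(1)$ under $g$. By (5.1), it has probability $w(1-e^{-\gamma(J+1)})-o(1)$ under the law of $Z$. Letting $J\to\infty$ proves the lemma. □

For any $w<\min\{1,\delta/(1-e^{-\gamma})\}$, these schemes are simultaneously $(\epsilon,\delta)$-private once $d$ is large. Hence the bound (1.4) cannot be lowered.
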